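# How Far Beyond the Training Length Can Transformers Learn In Context?

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers are often trained on short prompts and then used for in-context learning on longer ones. Existing guarantees for this transfer restrict the task distribution, the vocabulary, or the attention weights. This paper determines what is statistically possible without these restrictions. A learner receives $T$ prompts with $m$ conditionally independent examples each, and must compete with the best of $2^D$ models on prompts with $n>m$ examples. For a softmax attention head, we find the minimax excess risk for all $m,n,T,D$, up to a factor polylogarithmic in that risk. It is $(D/T)^{\min\{1/2,\,m/n\}}$ when $\log(T/D)\le\sqrt m$, so the length can be doubled at the parametric rate. Ordinary training can have constant excess risk at the same length. For one-layer Transformers with several heads and a nonlinear MLP, the largest length learnable to a small fixed accuracy is $\Theta(m\min\{m,\log(T/D)\})$. These guarantees fail at depth two, where extending the length by any constant factor can require $\exp(m^{\Omega(1)})$ prompts.

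## 1 Introduction

In **in-context learning (ICL)**, a pretrained model predicts the label of a query from examples placed in its prompt (Brown et al., 2020; Garg et al., 2022). Long training prompts are expensive, and many tasks supply only a few examples. A model is therefore often used with more examples than it saw in any training prompt. The best model for short prompts need not be the best for long ones, which raises the following question.

> *From how many prompts, and of what length, can one learn a Transformer that is near-optimal on longer prompts?*

Several recent works address parts of this question. Zhang et al. (2024) and Li et al. (2024) allow different training and test lengths, for Gaussian regression and orthogonal patterns respectively. Huang et al. (2025) prove that an idealized learner generalizes once the training length is large enough. Izzo et al. (2025) bound this length in terms of the vocabulary, the weight norms, and a logit margin. Their average-case theorem assumes i.i.d. tokens whose frequencies have a Dirichlet prior, and they leave open which conditions on the distribution are needed. None of these results gives the optimal trade-off between the two lengths and the number of prompts.

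### 1.1 Major Contributions

We determine this trade-off for conditionally i.i.d. examples and models without positional encodings. The input space, the task distribution, and the attention scores are arbitrary.

1. **The minimax rate for a softmax head.** We give one formula for the excess risk that covers all parameter values. The upper bound uses an explicit objective with signed weights. The lower bound holds even for learners that do not output a Transformer.

2. **The optimal test length for nonlinear one-layer Transformers.** With any fixed number of heads and a Lipschitz MLP, no distributional condition is needed up to length $\Theta(m\min\{m,\log(T/D)\})$. Beyond this length, some condition is necessary.

3. **A separation between one layer and two.** Choosing between two heads at length $2m$ takes a constant number of prompts for constant accuracy. Choosing between two attention networks of depth two can take $\exp(m^{\Omega(1)})$ prompts.

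| Work | Model | Prompt distribution | Result on lengths |
|---|---|---|---|
| Zhang et al. (2024) | linear attention | Gaussian regression | risk of gradient flow |
| Li et al. (2024) | softmax head and MLP | orthogonal patterns | sufficient lengths for SGD |
| Izzo et al. (2025), average case | one layer, finite precision | Dirichlet mixture | sufficient length, exponential in the inverse margin |
| This paper | softmax, unbounded scores | any mixture of i.i.d. laws | matching bounds and a depth separation |

*Table 1. Average-case guarantees with different training and test lengths.*

### 1.2 Related Work

**Length generalization.** Huang et al. (2025) and Izzo et al. (2025) ask when agreement on short inputs forces agreement at all lengths, and they allow positional information. Yang et al. (2026) show that computable bounds for exact identification do not exist in general. Henry et al. (2026) give quantitative bounds for multi-layer Transformers. We study excess risk at a specified length, without realizability. Aliakbarpour et al. (2024) ask the related question of how few examples per task suffice to learn a shared representation.

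**Extrapolation from counts.** Signed extrapolation weights go back to Good and Toulmin (1956). For unseen species, Orlitsky et al. (2016) found the logarithmic range of prediction, and Polyanskiy and Wu (2019) found the exponent that reappears in Corollary 3.2. The closest result concerns pass@$N$ (arXiv:2612.08876, Theorem 4). It shows that $\mathbb E(1-u)^n$ can be estimated consistently from $T$ binomial counts of size $m$ exactly when $n=o(\min\{m^2,m\log T\})$. This scalar problem underlies our one-layer lower bound. We show that learning an arbitrary one-layer Transformer has the same range, and that learning two layers does not.

**Techniques.** Zheng et al. (2018) write top-one accuracy as a moment of a quantile distribution, and Proposition 4.1 is a softmax counterpart. Lee and Kennedy (2026) use Legendre expansions for binomial mixtures. Proposition 4.3 uses the counting argument of Clarkson and Shor (1989). Lemma B.2 is a weighted form of the approximation of Newman and Rivlin (1976). Our one-layer hard instances are pattern-matching prompts as in Li et al. (2024), where attention concentrates on the examples sharing the query's pattern. We make the fraction of such examples random and hidden. The two-layer bound uses generating functions as in population recovery (Polyanskiy et al., 2017).

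## 2 Problem Formulation

The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants. Logarithms are natural. Throughout, $1\le m<n$ and $1\le D\le T$ are integers.

### 2.1 Tasks and Prompts

An **environment** $\Pi$ is a distribution over triples $(x_0,y_0,Q)$. Here $x_0$ is a query, $y_0$ is its label, and $Q$ is a distribution over examples $z=(x,y)$. To form a prompt of length $l$, draw a triple and then draw $z_1,\dots,z_l$ independently from $Q$. The query token is $z_0=(x_0,\varnothing)$.

This covers the exchangeable setting, in which $(x_0,y_0)$ is also drawn from $Q$. It also covers examples retrieved according to the query.

### 2.2 Learning Models

An **attention head** with score map $s$ and value map $v$ outputs

$$
A=\frac{\sum_{i=0}^l e^{s(z_0,z_i)}\,v(z_0,z_i)}{\sum_{i=0}^l e^{s(z_0,z_i)}}. \tag{1}
$$

Both maps are arbitrary measurable functions, so they may contain deep token encoders. Scores are finite, except that $s(z_0,z_0)=-\infty$ is allowed. We consider three models.

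- **Single head.** Here $v\in[-1,1]$, $y_0\in\{\pm1\}$, and the prediction is $F=A$. The loss is the hinge loss $1-y_0F$.
- **One-layer Transformer.** There are $H$ heads with values in the unit ball of a Hilbert space, followed by a readout of $(x_0,A_1,\dots,A_H)$. On the product of these balls, the loss lies in $[0,2]$ and is $\Lambda$-Lipschitz in the concatenation $(A_1,\dots,A_H)$.
- **Multi-layer attention network.** Each layer evaluates a head at every token, with that token as the query, and appends the output to the token. There is no causal mask. The prediction is the last output at $z_0$, with values and loss as for a single head.

### 2.3 Generalization Evaluation

Let $R_l(F)$ be the expected loss of $F$ at length $l$. A learner sees $T$ independent prompts of length $m$, together with their query labels, and returns $\widehat F$. For a class $\mathcal F$, define

$$
\mathcal E(\mathcal F)=\inf_{\text{learner}}\ \sup_\Pi\Big(\mathbb E R_n(\widehat F)-\inf_{F\in\mathcal F}R_n(F)\Big). \tag{2}
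$$

Our upper bounds return a member of $\mathcal F$. Our lower bounds allow $\widehat F$ to be any $[-1,1]$-valued function of the prompt.

## 3 Theoretical Results

Section 3.1 summarizes the ideas. Sections 3.2–3.4 treat the three models in turn.

### 3.1 Main Theoretical Insights

**P1. Lower-ranked examples predict performance on longer prompts.** A softmax head averages the value of the top example under randomly perturbed scores. The values at the other ranks carry information about how the risk changes with the length.

**P2. An MLP changes the learnable length by only a constant factor.** To fixed accuracy, one attention layer depends on a bounded number of selected examples. Their distribution at length $n$ is a reweighting of their distribution at a shorter length.

**P3. A second layer can detect events that short prompts hide.** Two layers can test whether every pattern has appeared. This event has a sharp threshold in the prompt length.

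### 3.2 The Minimax Rate for a Single Head

Let $\rho_l(k)=\prod_{i=1}^k\frac{l-i}{l+i}$, so that $\rho_l(0)=1$ and $\rho_l(k)=0$ for $k\ge l$. Define

$$
\delta=\sqrt{D/T},\qquad K=\max\{k:\rho_m(k)\ge\delta^2\},\qquad \Delta=\delta+\rho_n(K),\qquad L=\log(6/\Delta).
$$

**Theorem 3.1 (Single Head).** *With the supremum taken over all classes of at most $2^D$ single heads,*

$$
L^{-5/2}\,\Delta\ \lesssim\ \sup_{\mathcal F}\mathcal E(\mathcal F)\ \lesssim\ L^{5/2}\,\Delta .
$$

**Corollary 3.2.** *(i) If $\log(T/D)\le\sqrt m$, then $\Delta\asymp(D/T)^{\min\{1/2,\,m/n\}}$.*

*(ii) Fix a value map and an embedding $\phi$ into $\mathbb R^d$. For the class of heads with scores $\phi(z_i)^\top\boldsymbol W\phi(z_0)$, where $\boldsymbol W\in\mathbb R^{d\times d}$ is unrestricted, the upper bound holds with $D=\lceil d^2\log(2Tm)\rceil$, provided $D\le T$.*

These results have three consequences, each up to the logarithmic factors above. The first two assume the condition in (i).

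1. *(Doubling the length.)* For $n\le2m$, the rate is $\sqrt{D/T}$, as it would be with training prompts of length $n$.
2. *(Longer prompts.)* For $n>2m$, excess risk $\epsilon$ takes about $D\epsilon^{-n/m}$ prompts.
3. *(Unlimited data.)* As $T\to\infty$, the risk decreases only to $\rho_n(m-1)$. For $m\ge2$ this is $\exp(-\Theta(m^2/n))$.

**Remark 3.3 (Ordinary training fails).** For every $n\ge2m$, there are an environment and two heads such that the first is better by $1/6$ at every length $l\le m$ and worse by $1/6$ at length $n$ (Appendix B.2). Hence minimizing any nonnegative combination of the losses at lengths up to $m$ can fail, even with unlimited data.

### 3.3 The Learnable Length for Nonlinear Transformers

**Theorem 3.4 (One Layer).** *Let $n_*=m\min\{m,\log(T/D)\}$.*

*(i) For every $\epsilon\in(0,1)$, $H$, and $\Lambda>0$, there is $c=c(\epsilon,H,\Lambda)>0$ with the following property. If $n\le cn_*$, then $\mathcal E(\mathcal F)\le\epsilon$ for every class of at most $2^D$ one-layer Transformers.*

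*(ii) If $n\ge n_*$, then some class of at most $2^D$ single heads has $\mathcal E(\mathcal F)\gtrsim1$.*

**Remark 3.5.** The constant $c$ does not depend on the vocabulary, the embedding dimension, the size of the scores, or any margin. We do not optimize its dependence on $\epsilon$, $H$, and $\Lambda$.

### 3.4 Length Generalization With More Layers

**Theorem 3.6 (Depth Separation).** *In each of the following cases there is a class $\mathcal F$ of two attention networks with $\mathcal E(\mathcal F)\ge1/4$. The networks have constant embedding dimension, bilinear scores, and linear values.*

*(i) Two layers: $\gamma\in(0,1)$, $n\ge n_0(\gamma)$, $m\le(1-\gamma)n$, and $T\le\exp(n^{\gamma/7})$.*

*(ii) Three layers: $n\ge(m+1)\log(4m+4)$, and $T$ is arbitrary.*

**Remark 3.7.** Suppose $T$ is polynomial in $m$ and $T/D\ge m^{\Omega(1)}$. The learnable length is then $\Theta(m\log m)$ for one layer and $(1+o(1))m$ for two layers.

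**Remark 3.8 (Exchangeable prompts).** For learners that return a member of $\mathcal F$, all our lower bounds extend to exchangeable prompts with $m+1$ in place of $m$. Give every example, including the query, the label $y_0$ and an input $(x_0,z)$ with $z\sim Q$. Let the models read $x_0$ from the query and $z$ from the other examples. The risks are unchanged, and a training prompt is a function of an original prompt of length $m+1$.

## 4 The Mechanism of Length Extrapolation

### 4.1 One Profile Determines the Risk of a Head at Every Length

Add independent standard Gumbel variables to the scores in (1), and call the results $S_0,\dots,S_l$. By the Gumbel-max identity, token $i$ has the largest perturbed score with probability equal to its attention weight. For $i\ge1$, set

$$
b_i=\begin{cases}y_0v(z_0,z_i),&S_i>S_0,\\ y_0v(z_0,z_0),&\text{otherwise.}\end{cases}
$$

Let $b_{(j)}$ belong to the example with the $j$-th largest of $S_1,\dots,S_l$. Let $\beta_{j,l}(u)=l\binom{l-1}{j-1}u^{j-1}(1-u)^{l-j}$ be the density of the $j$-th smallest of $l$ uniform variables. Integrals and function norms are over $[0,1]$.

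**Proposition 4.1.** *For each single head and environment, there is $e:[0,1]\to[-1,1]$ such that, for all $1\le j\le l$,*

$$
\mathbb E\,b_{(j)}=\int e\,\beta_{j,l},\qquad R_l=1-\int e\,\beta_{1,l}.
$$

**Proposition 4.2.** *There are explicit weights $c_1,\dots,c_m$, depending only on $m,n,\delta$, such that*

$$
\Big\|\beta_{1,n}-\sum_{j=1}^m c_j\beta_{j,m}\Big\|_1+\delta\sum_{j=1}^m|c_j|\ \lesssim\ L^{5/2}\Delta .
$$

The learner for Theorem 3.1 draws the Gumbel variables once for each training prompt $t$. It then maximizes

$$
\frac1T\sum_{t=1}^T\sum_{j=1}^m c_j\,b^t_{(j)}(F)\qquad\text{over }F\in\mathcal F. \tag{3}
$$

### 4.2 Selected Examples Can Be Reweighted Across Lengths

Suppose each example carries $k$ scores with continuous marginal laws, and the scored examples are i.i.d. For a set $Z$ of them, let $\mathcal W(Z)$ consist of the examples that are best in at least one score. Say that an example *beats* a set $W$ if it exceeds all of $W$ in some score. Let $u(W)$ be the probability that a fresh example beats $W$. Write $Z_l$ for a sample of size $l$.

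**Proposition 4.3.** *For every bounded function $g$ and every $l\ge k$,*

$$
\mathbb E\,g(\mathcal W(Z_l))=\sum_{j=1}^k\binom lj\,\mathbb E\Big[g(Z_j)\,\mathbf 1\{\mathcal W(Z_j)=Z_j\}\,(1-u(Z_j))^{l-j}\Big]. \tag{4}
$$

**Remark 4.4.** The length enters (4) only through a known coefficient and a power of $1-u$. This uses the fact that an example's scores do not depend on the other examples, which is false in a second layer.

## 5 Conclusion

This paper characterizes the number and length of training prompts needed for distribution-free ICL at a longer test length. One attention layer can be learned up to a quadratically longer length. Two layers admit no constant-factor extension from polynomially many prompts. The results are statistical, and we do not claim that gradient descent optimizes (3). Efficient optimization, positional encodings, and the sharp dependence on accuracy for nonlinear readouts remain open.

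## References

- Aliakbarpour, Bairaktari, Brown, Smith, Srebro, Ullman. Metalearning with very few samples per task. COLT, 2024.
- Brown et al. Language models are few-shot learners. NeurIPS, 2020.
- Clarkson, Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 1989.
- Derriennic. Sur l'approximation de fonctions intégrables sur $[0,1]$ par des polynômes de Bernstein modifiés. *J. Approx. Theory*, 1981.
- DeVore, Lorentz. *Constructive Approximation*. Springer, 1993.
- Garg, Tsipras, Liang, Valiant. What can transformers learn in-context? NeurIPS, 2022.
- Good, Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 1956.
- Henry, Rizvi-Martel, Hahn. Quantitative generalization bounds for multi-layer transformers. arXiv:2610.35715, 2026.
- Huang et al. A formal framework for understanding length generalization in transformers. ICLR, 2025.
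- Izzo, Nichani, Lee. Quantitative bounds for length generalization in transformers. arXiv:2510.27015, 2025.
- Lee, Kennedy. Minimax rates for learning smooth populations of parameters. arXiv:2610.04135, 2026.
- Li, Wang, Lu, Cui, Chen. How do nonlinear transformers learn and generalize in in-context learning? ICML, 2024.
- Newman, Rivlin. Approximation of monomials by lower degree polynomials. *Aequationes Math.*, 1976.
- Nisan, Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.
- NIST Digital Library of Mathematical Functions (DLMF), Chapter 18.
- Orlitsky, Suresh, Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.
- Polyanskiy, Suresh, Wu. Sample complexity of population recovery. COLT, 2017.
- Polyanskiy, Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
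- *Statistical limits and adaptive estimation of pass@$N$.* arXiv:2612.08876, 2026.
- Yang, Bergsträßer, Zetzsche, Chiang, Lin. Length generalization bounds for transformers. arXiv:2603.02238, 2026.
- Zhang, Frei, Bartlett. Trained transformers learn linear models in-context. *JMLR*, 2024.
- Zheng, Achanta, Benjamini. Extrapolating expected accuracies for large multi-class problems. *JMLR*, 2018.

## Appendix A. Proof Sketch

Expand the profile $e$ in Legendre polynomials. Its $k$-th component enters the test risk with weight $\rho_n(k)$ and the training data with weight $\sqrt{\rho_m(k)}$. Components up to degree $K$ are thus visible above the noise level $\delta$. The upper bound truncates smoothly at $K$, and the lower bound hides a signal just above $K$.

For nonlinear Transformers, half of a prompt selects examples and the other half estimates their weight in (4). For deeper networks, we construct tasks whose distinguishing information appears only after every pattern has been seen.

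## Appendix B. Proofs of the Main Theorems

### B.1 Preliminaries

Write $\lambda_k=k(k+1)$, $\rho=\rho_n(K)$, and $\kappa=1+(K+1)^2/n$. Note that $K\le m-1$. Since $\log\frac{l+i}{l-i}=2\operatorname{artanh}(i/l)$,

$$
\exp\Big(-\frac{\lambda_k}{l(1-k^2/l^2)}\Big)\le\rho_l(k)\le\exp(-\lambda_k/l),\qquad 0\le k<l. \tag{5}
$$

Hence $\lambda_K\le m\log(T/D)$ and $\Delta\le2e^{-\lambda_K/(2n)}$. It follows that $\kappa\lesssim L$.

Let $P_k(u)$ be the Legendre polynomial of degree $k$ evaluated at $1-2u$, so $P_k(0)=1$. Put $\hat f(k)=\int fP_k$. Then $f=\sum_k(2k+1)\hat f(k)P_k$ and $\|f\|_2^2=\sum_k(2k+1)\hat f(k)^2$. We use the following standard facts.

**(F1)** (DLMF.) The recurrences

$$
\begin{aligned}
(4k+2)\,uP_k&=(2k+1)P_k-(k+1)P_{k+1}-kP_{k-1},\\
(4k+2)\,u(1-u)P_k'&=\lambda_k(P_{k+1}-P_{k-1}).
\end{aligned}
$$

**(F2)** (DLMF.) On $[0,1]$, $|P_k|\le1$ and $k^2u(1-u)P_k^4\le1$. The product $P_iP_k$ is a convex combination of the $P_j$ with $|i-k|\le j\le i+k$.

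**(F3)** (Bernstein's inequality.) Every polynomial $f$ satisfies $\sqrt{u(1-u)}\,|f'(u)|\le\deg(f)\|f\|_\infty$.

**(F4)** (Derriennic, 1981.) The operator $f\mapsto\frac1l\sum_j\beta_{j,l}\int f\beta_{j,l}$ maps $P_k$ to $\rho_l(k)P_k$.

**(F5)** (Nisan and Szegedy, 1994.) Approximating $\mathbf 1\{j=0\}$ within $1/3$ on $\{0,\dots,6r^2\}$ requires degree at least $r$. By linear programming duality, some $\nu$ on this set has $\sum_j|\nu(j)|=1$, has $\nu(0)\ge1/3$, and annihilates all polynomials of degree below $r$.

**(F6)** (Hoeffding's maximal inequality.) Consider $2^D$ averages, each of $T$ i.i.d. variables bounded by $A$ in absolute value. The expected largest absolute deviation from their means is at most $2A\delta$.

Evaluating (F4) at $u=0$ gives $\hat\beta_{1,l}(k)=\rho_l(k)$. Its quadratic form gives

$$
\sum_j\Big(\int f\beta_{j,l}\Big)^2=l\sum_k(2k+1)\rho_l(k)\hat f(k)^2. \tag{6}
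$$

If $p=\sum_jc_j\beta_{j,l}$, take the polynomial $f$ with $\hat f(k)=\hat p(k)/\rho_l(k)$ for $k<l$. Then $c_j=\frac1l\int f\beta_{j,l}$ by (F4), so

$$
\sum_jc_j^2=\frac1l\sum_{k<l}(2k+1)\frac{\hat p(k)^2}{\rho_l(k)}. \tag{7}
$$

Direct differentiation gives

$$
j\beta_{j,m}=(1+(m-1)u)\beta_{j,m}+u(1-u)\beta_{j,m}'. \tag{8}
$$

For a signed measure $\mu$ on $[0,1]$, let $\|\mu\|$ be its total variation norm and put $\mu[l,j]=\int\binom lju^j(1-u)^{l-j}\,d\mu$. Let $\iota_u$ be the unit mass at $u$. The next two lemmas are proved in Appendix C.

**Lemma B.1.** *There is a signed measure $\mu$ with*

$$
\|\mu\|\le1,\qquad \sum_{j=0}^m(j+1)^2\mu[m,j]^2\le\delta^2,\qquad \mu[n,0]\gtrsim\kappa^{-5/2}\Delta.
$$

**Lemma B.2.** *For every $k\ge1$ and $\eta\in(0,1]$, there is $A\ge1$ with the following property. For every integer $N\ge1$, some polynomial $p$ of degree at most $A\sqrt N$ satisfies*

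$$
|p(u)-(1-u)^N|\le\eta(1+Nu)^{-k-1}\qquad\text{on }[0,1].
$$

### B.2 Proof of Theorem 3.1

**Upper bound.** By Proposition 4.1, the mean of (3) differs from $1-R_n(F)$ by at most $\|\beta_{1,n}-\sum_jc_j\beta_{j,m}\|_1$. By (F6), its expected uniform deviation is at most $2\delta\sum_j|c_j|$. The expected excess risk of the maximizer is at most twice the sum of these terms. Proposition 4.2 gives the claim.

**The hard class.** Let the inputs be patterns in $\{0,1,\dots,D\}$, with queries in $\{1,\dots,D\}$. For $\sigma\in\{\pm1\}^D$ and $B>0$, define the head $F_\sigma$ as follows.

- Examples with the query's pattern have score $2B$, the query token has score $B$, and all other examples have score $0$.
- The value of an example is its label, and the value of the query token is $\sigma_{x_0}$.

We use $Q$ that puts mass $u$ on $(x_0,+1)$ and mass $1-u$ on $(0,+1)$. Let $N$ count the matching examples. As $B\to\infty$, $F_\sigma$ converges uniformly on prompts of length at most $n$ to the rule $F^*_\sigma$ that outputs $+1$ if $N\ge1$ and $\sigma_{x_0}$ if $N=0$.

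**The environments.** Let $\mu$ be the measure of Lemma B.1 multiplied by a small absolute constant $c_0\le1/6$. Put

$$
\Gamma=\mu[n,0],\qquad \mu_0=|\mu|-|\mu|[n,0]\,\iota_0.
$$

Let $\pi_0$ be the probability measure with mass proportional to $(j+1)^{-3/2}$ at $j/m$, for $0\le j\le m$. The law $\mathrm{Bin}(m,j/m)$ has mode $j$ and variance at most $j$. By Chebyshev's inequality its mass at $j$ is $\gtrsim(j+1)^{-1/2}$, so $\pi_0[m,j]\gtrsim(j+1)^{-2}$.

Since $\|\mu_0\|+\|\mu\|\le1/2$, some $\vartheta\ge1/2$ makes $\pi=|\mu_0|+|\mu|+\vartheta\pi_0$ a probability measure. Under $\Pi_\sigma$, draw $x_0=a$ uniformly from $\{1,\dots,D\}$. Then draw $(u,y_0)$ from

$$
\tfrac12\big(\pi+y_0(\mu_0+\sigma_a\mu)\big)(du).
$$

For each $y_0\in\{\pm1\}$, this measure dominates $\pi_0/4$.

**Excess risk.** We have $(\mu_0+\sigma_a\mu)[n,j]\ge0$ for $j\ge1$, and $(\mu_0+\sigma_a\mu)[n,0]=\sigma_a\Gamma$. Thus $F^*_\sigma$ is Bayes optimal at length $n$. Let $\widehat F_a$ be the learner's prediction for query $a$ when $N=0$. Then

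$$
R_n(\widehat F)-R_n(F^*_\sigma)\ge\frac\Gamma D\sum_{a=1}^D(1-\sigma_a\widehat F_a). \tag{9}
$$

A training prompt carries information about $\sigma$ only through $(x_0,N,y_0)$. Given $x_0=a$, the $\chi^2$-divergence between its laws for the two values of $\sigma_a$ is at most

$$
8\sum_j\frac{\mu[m,j]^2}{\pi_0[m,j]}\lesssim c_0^2\delta^2.
$$

So the KL divergence between the laws of the whole sample, for two vectors $\sigma$ differing in one coordinate, is $\lesssim(T/D)c_0^2\delta^2=c_0^2$. For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/2$.

For uniform $\sigma$ this gives $\mathbb E\,\sigma_a\widehat F_a\le1/2$, so (9) has mean at least $\Gamma/2$. Choose $B$ so that $R_n(F_\sigma)\le R_n(F^*_\sigma)+\Gamma/4$ for all $\sigma$. Then $\mathcal E(\mathcal F)\ge\Gamma/4\gtrsim L^{-5/2}\Delta$. ∎

**Proof of Remark 3.3.** Use the class above with $D=1$. Let $(u,y_0)$ equal $(1-2^{-1/m},+1)$ with probability $8/11$, and $(0,-1)$ otherwise. Then

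$$
R_l(F^*_-)-R_l(F^*_+)=\tfrac2{11}\big(8\cdot2^{-l/m}-3\big).
$$

This is at least $2/11$ for $l\le m$ and at most $-2/11$ for $l\ge2m$. Take $B$ large. ∎

### B.3 Proof of Corollary 3.2

(i) Let $\tau=\log(T/D)\le\sqrt m$. For bounded $m$, both sides have constant order. For large $m$, the bound $\lambda_K\le m\tau$ gives $(K+1)^2\le2m\tau+1\le m^2/4$. Since $\rho_m(K+1)<e^{-\tau}$, (5) gives

$$
\lambda_{K+1}>m\tau\big(1-(K+1)^2/m^2\big)=m\tau-O(m).
$$

Thus $\lambda_K=m\tau-O(m)$. As $\lambda_KK^2/n^3\le1$, (5) yields $\log\rho_n(K)=-m\tau/n+O(1)$.

(ii) Fix the sample and the Gumbel variables, and break ties by index. All rankings are determined by the signs of at most $T(m+1)^2$ affine functions of $\boldsymbol W$. There are at most $(2T(m+1)^2+1)^{d^2}$ sign patterns. Symmetrization and Massart's finite-class lemma therefore replace (F6), up to an absolute constant. ∎

### B.4 Proof of Theorem 3.4

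For (ii), we have $\lambda_K\le n_*\le n$ and hence $K\le n/2$. By (5), $\Delta\ge e^{-4/3}$, and Theorem 3.1 applies.

For (i), it suffices to estimate $R_n$ with expected uniform error at most $\epsilon/2$. We then minimize the estimate over $\mathcal F$.

**Step 1: sample the heads.** Let $q=\lceil64H\Lambda^2/\epsilon^2\rceil$ and $k=Hq$. Replace each head by the average of $q$ independent Gumbel-max draws of its value. Given the prompt, the mean squared error of the concatenated outputs is at most $H/q$. The risk therefore changes by at most $\epsilon/8$.

Condition on $(x_0,y_0,Q)$ and on the query's Gumbel variables. The examples with their $k$ perturbed scores are now i.i.d. The loss of the sampled model is a function $g(\mathcal W(Z))\in[0,2]$, which can be computed without knowing $Q$.

**Step 2: define the estimator.** Put $l=\lceil m/2\rceil$, $M=m-l$, and $N=n-l$. Then $N\ge n/2$ and $m/2\le M+1\le N$. The condition $m<n\le cm^2$ gives $l\ge2k$ when $c$ is small. Let

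$$
\alpha_j=\binom nj\Big/\binom lj\le(4n/m)^k\qquad(1\le j\le k).
$$

With $W=\mathcal W(Z_l)$, applying (4) at lengths $n$ and $l$ gives

$$
\mathbb E\,g(\mathcal W(Z_n))=\mathbb E\big[g(W)\,\alpha_{|W|}\,(1-u(W))^N\big]. \tag{10}
$$

Take $p$ from Lemma B.2, with $\eta$ chosen below. For small $c$, its degree is at most $A\sqrt n\le(M+1)/2$. Write

$$
p(u)=\sum_{i=0}^M\gamma_i\binom Miu^i(1-u)^{M-i}.
$$

Compute $W$ from the first $l$ examples of a training prompt. Let $V$ count the remaining examples that beat $W$. Our estimator is $g(W)\alpha_{|W|}\gamma_V$. Given the first $l$ examples, $V\sim\mathrm{Bin}(M,u(W))$. The mean of the estimator is therefore (10) with $p(u)$ in place of $(1-u)^N$.

**Step 3: bound the bias.** Let $\nu_j$ be the law of $u(Z_j)$ restricted to the event $\mathcal W(Z_j)=Z_j$. For $t\le1/(2k)$, apply (4) with $g=1$ at length $\lfloor1/t\rfloor$. This gives

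$$
\nu_j([0,t])\le4\binom{\lfloor1/t\rfloor}{j}^{-1}\le4(2kt)^j.
$$

The last bound is trivial for larger $t$. Summing over dyadic intervals gives $\int(1+Nu)^{-k-1}d\nu_j\le C_kN^{-j}$, where $C_k$ depends only on $k$. By (4), the bias is at most

$$
2\eta\sum_{j=1}^k\binom nj\int(1+Nu)^{-k-1}d\nu_j\le2^{k+2}C_k\eta.
$$

Choose $\eta$ to make this at most $\epsilon/8$. The bound is uniform in the variables on which we conditioned.

**Step 4: bound the deviation.** Lemma B.2 gives $\|p\|_2^2\lesssim1/N$. By (7) at length $M+1$, followed by (5),

$$
\gamma_i^2\le\frac{(M+1)\|p\|_2^2}{\rho_{M+1}(\deg p)}\lesssim e^{6A^2n/m}.
$$

Since $n/m>1$, the estimator is bounded by $e^{Cn/m}$ for some $C=C(\epsilon,H,\Lambda)$. The hypothesis gives $\delta\le e^{-n/(2cm)}$. By (F6), the average over $T$ prompts has expected uniform deviation at most $2e^{(C-1/(2c))n/m}$. This is at most $\epsilon/4$ for small $c$.

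The three errors sum to at most $\epsilon/2$. ∎

### B.5 Proof of Theorem 3.6

In both parts we construct environments $\Pi_\pm$ that differ only by flipping $y_0$. Let $\mathrm{TV}$ be the total variation distance between their training samples. The correlation of a fixed predictor with $y_0$ lies in $[-1,1]$ and changes sign between the environments. So every learner has average test risk at least $1-\mathrm{TV}$. It suffices to show $\mathrm{TV}\le1/8$ and to find networks $F_\sigma$ with $R_n(F_\sigma)\le5/8$ under $\Pi_\sigma$.

**(i) The network.** Let $M=\lfloor n/\log(4n)\rfloor$. Examples carry patterns $a\in\mathbb Z_M$ and label $+1$. Embed an example as $(1,0,\cos(2\pi a/M),\sin(2\pi a/M))$ and the query as $(1,1,0,0)$. The first layer has the following scores, which are bilinear in this embedding.

- Example $i$ gives example $j$ the score $B\cos(2\pi(a_j-a_i-1)/M)$.
- Example $i$ gives the query the score $B(1+\cos(2\pi/M))/2$.
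- The query gives itself the score $-B$ and every example the score $0$.

The value is the indicator of the query token. As $B\to\infty$, the output $o_i$ at example $i$ tends to $1$ if pattern $a_i+1$ is absent, and to $0$ otherwise. Also $o_0\to0$.

The second layer has scores $Bo_j$ and values $\sigma(1-2o_j)$. A nonempty subset of $\mathbb Z_M$ closed under $a\mapsto a+1$ is all of $\mathbb Z_M$. Hence $F_\sigma$ tends to $\sigma$ if every pattern appears, and to $-\sigma$ otherwise.

**The environments.** Let $r=\lfloor M^{\gamma/6}\rfloor$ and $J=6r^2=o(M)$, and take $\nu$ from (F5). Draw $j$ with probability $|\nu(j)|$ and set $y_0=\sigma\operatorname{sign}\nu(j)$. Let $Q$ be uniform on a uniformly random set of $M-j$ patterns.

When $j=0$, all patterns appear at length $n$ with probability $p_{\rm all}\ge1-Me^{-n/M}\ge3/4$. When $j>0$, they never do. Since $\sum_j\nu(j)=0$, the correlation of $F_\sigma$ with $y_0$ tends to $2\nu(0)p_{\rm all}\ge1/2$. Thus $R_n(F_\sigma)\le5/8$ for large $B$.

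**Indistinguishability.** Let $\mathcal L_j$ be the law of $m$ examples given $j$. Then $\mathrm{TV}\le T\|\sum_j\nu(j)\mathcal L_j\|$.

Put $t=(1-\gamma/2)\log M$. Generate an independent $\mathrm{Poisson}(t)$ number of copies of each pattern in the support of $Q$. Order all copies randomly and keep the first $m$. The expected total is at least $(M-J)t=(1-\gamma/2-o(1))n$. So this procedure produces $\mathcal L_j$ except with probability $e^{-\Omega_\gamma(n)}$.

Let $p=e^{-t}$, so $Mp\ge r^3$. The number of patterns with no copy has law $j+\mathrm{Bin}(M-j,p)$. Given this number, the law of the count vector does not depend on $j$. The signed mixture of the laws of this number has generating function

$$
\Phi(\zeta)=\sum_{j=0}^J\nu(j)\zeta^jw^{M-j},\qquad w=1-p+p\zeta.
$$

By Cauchy–Schwarz and Parseval's identity,

$$
\Big\|\sum_j\nu(j)\mathcal L_j\Big\|\le2e^{-\Omega_\gamma(n)}+\sqrt{M+1}\,\max_{|\zeta|=1}|\Phi(\zeta)|. \tag{11}
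$$

On the unit circle, $|w|^2=1-p(1-p)|1-\zeta|^2\le1$. If $|1-\zeta|\ge1/(12er)$, then

$$
|\Phi(\zeta)|\le|w|^{M-J}\le e^{-\Omega(Mp/r^2)}\le e^{-\Omega(r)}.
$$

Otherwise, substitute $\zeta=w+(1-p)(\zeta-1)$ to obtain

$$
\Phi(\zeta)=\sum_{i=0}^J\big((1-p)(\zeta-1)\big)^iw^{M-i}\sum_j\nu(j)\binom ji.
$$

The terms with $i<r$ vanish by (F5). The remaining terms sum in absolute value to at most $\sum_{i\ge r}(eJ|1-\zeta|/r)^i\le2^{1-r}$.

Since $r=n^{\gamma/6-o(1)}$ and $T\le\exp(n^{\gamma/7})$, (11) gives $\mathrm{TV}\le1/8$ for large $n$.

**(ii) The environments.** Let $M=m+1$. Draw a uniform labeling $f:\{1,\dots,M\}\to\{\pm1\}$. Let $Q$ be uniform on the pairs $(a,f(a))$, and set $y_0=\sigma\prod_af(a)$. Given any prompt that misses a pattern, $y_0$ is uniform. Every training prompt misses one, so $\mathrm{TV}=0$.

**The network.** Embed a token as $(1,q,a,a^2,(-1)^a,b)$. Here $q$ indicates the query, $b$ indicates label $-1$, and the query has $a=b=0$. Put $\xi=1/(4M)$. The first layer has values $q_j$ and scores

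$$
-B(1-q_i)(1-q_j)(a_i-a_j)^2+q_j\big(\log\xi-B(1-b_i)\big).
$$

These scores are bilinear because $qa=0$ for every token. Let $N_a$ be the multiplicity of pattern $a$. As $B\to\infty$, the output at example $i$ tends to $b_i\xi/(\xi+N_{a_i})$, and the output at the query tends to $0$.

The second layer computes the uniform average $\bar o$ of these outputs. If all patterns appear, then $(n+1)\bar o/\xi$ tends to

$$
\sum_{a:f(a)=-1}\frac{N_a}{\xi+N_a}.
$$

This is within $1/4$ of $h=|\{a:f(a)=-1\}|$.

The third layer has scores $B\big(2a_j(n+1)\bar o/\xi-a_j^2\big)$ and values $\sigma(-1)^{a_j}$. It selects the tokens with $a_j=h$, which means the query when $h=0$. Its output therefore tends to $y_0$.

All patterns appear with probability at least $1-Me^{-n/M}\ge3/4$. The other prompts contribute zero correlation. Hence $R_n(F_\sigma)\le5/8$ for large $B$. ∎

## Appendix C. Proofs of Key Lemmas and Propositions

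### C.1 Proof of Proposition 4.1

Condition on $\omega=(x_0,y_0,Q,S_0)$. The pairs $(S_i,b_i)$ are i.i.d., and $S_i$ has a continuous, strictly increasing distribution function. Its upper-tail quantile $U_i$ is uniform, and ranking the $S_i$ downward ranks the $U_i$ upward.

Put $e_\omega(u)=\mathbb E[b_i\mid U_i=u,\omega]$, which does not depend on $l$. Conditioning on all the $U_i$ gives $\mathbb E[b_{(j)}\mid\omega]=\int e_\omega\beta_{j,l}$. Take $e=\mathbb E\,e_\omega$. The Gumbel-max identity gives $\mathbb E\,b_{(1)}=\mathbb E[y_0F]=1-R_l$. ∎

### C.2 Proof of Proposition 4.2

**The weights.** Put $w_0=1/n$ and $w_k=\rho_n(k-1)/(n+k)$ for $k\ge1$. Then

$$
\rho_n(k)=\sum_{i>k}2iw_i,\qquad w_k-w_{k+1}=\frac{2k+1}{n+k+1}\,w_k\ge0. \tag{12}
$$

Define the polynomial $p$ by

$$
\hat p(k)=a_k:=\sum_{i>k}2i\,(w_i-w_{K+1})_+ .
$$

We have $a_k=0$ for $k\ge K$. So there are unique weights with $p=\sum_{j=1}^mc_j\beta_{j,m}$.

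For any polynomial $f$ with $\hat f(k)=\sum_{i>k}2i\omega_i$, (F1) gives

$$
\widehat{uf}(k)=\omega_{k+1}-\frac{k^2}{2k+1}(\omega_k-\omega_{k+1}). \tag{13}
$$

**The approximation error.** The remainder $r=\beta_{1,n}-p$ has this form with $\omega_i=\min\{w_i,w_{K+1}\}$. Let $g_k=\exp(-(k-K-1)_+^2/n)$. For $k\ge K+1$,

$$
\rho_n(k-1)\le\rho\,e^{-(\lambda_{k-1}-\lambda_K)/n}\le\rho g_k.
$$

Also $\hat r(k)=\rho_n(k)$ for $k\ge K$, and $0\le\hat r(k)\le\hat r(0)=\rho+\lambda_Kw_{K+1}\le\kappa\rho$. Together with (12) and (13), this gives

$$
|\hat r(k)|\le\kappa\rho g_k,\qquad n|\widehat{ur}(k)|\le(1+k^2/n)\rho g_k\qquad\text{for all }k.
$$

Summing the Gaussian tails gives $\sum_k(2k+1)g_k^2\lesssim n\kappa$ and $\sum_k(2k+1)(1+k^2/n)^2g_k^2\lesssim n\kappa^3$. Hence $\|(1+nu)r\|_2^2\lesssim n\kappa^3\rho^2$, and

$$
\|r\|_1\le\|(1+nu)^{-1}\|_2\,\|(1+nu)r\|_2\lesssim\kappa^{3/2}\rho.
$$

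**The size of the weights.** By (8),

$$
\tilde p:=\sum_jjc_j\beta_{j,m}=p+(m-1)up+u(1-u)p'.
$$

This polynomial has degree at most $K$. For $k\le K$, we bound the $k$-th coefficient of each term.

- For $p$, we have $0\le a_k\le\rho_n(k)=(n-k)w_k$.
- For $up$, (12) and (13) give the bound $(1+k^2/n)w_k$.
- For $u(1-u)p'$, (F1) gives the coefficient $\lambda_{k-1}(a_{k-1}-a_{k+1})/(4k+2)-a_{k+1}$, with the first term absent at $k=0$. Since $0\le a_{k-1}-a_{k+1}\le(4k+2)w_k$, its absolute value is at most $(k^2+n)w_k$.

So the $k$-th coefficient of $\tilde p$ is at most $3\kappa nw_k=3\kappa\rho_n(k)\,n/(n-k)$ in absolute value. The factor $n/(n-k)$ is at most $2$ if $k\le n/2$, and at most $n\le4\kappa$ otherwise. With $h_k=\rho_n(k)^2/\rho_m(k)$, (7) now gives

$$
\sum_jj^2c_j^2\lesssim\frac{\kappa^4}m\sum_{k=0}^K(2k+1)h_k. \tag{14}
$$

Suppose first that $n\le4m$. Expanding the ratio $h_k/h_{k-1}$ shows that $h_k\ge h_{k-1}$ exactly when $n^2+k^2\ge2nm$. Thus $h_k\le\max\{1,h_K\}$. Also $\frac1m\sum_{k\le K}(2k+1)=(K+1)^2/m\le4\kappa$.

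Suppose instead that $n>4m$. By convexity of $\operatorname{artanh}$,

$$
\log(h_k/h_{k-1})=2\operatorname{artanh}(k/m)-4\operatorname{artanh}(k/n)\ge k/m.
$$

So $h_k-h_{k-1}\ge(2k+1)h_k/(6m)$ for $1\le k\le K$. Telescoping gives $\frac1m\sum_{k\le K}(2k+1)h_k\le6h_K$.

In both cases, (14) is $\lesssim\kappa^5\max\{1,h_K\}$. The definition of $K$ gives $\delta^2h_K\le\rho^2$. By Cauchy–Schwarz,

$$
\delta\sum_j|c_j|\lesssim\delta\Big(\sum_jj^2c_j^2\Big)^{1/2}\lesssim\kappa^{5/2}\Delta.
$$

The claim follows from $\kappa\lesssim L$. ∎

### C.3 Proof of Proposition 4.3

Almost surely there are no ties, so $1\le|\mathcal W(Z_l)|\le k$. A subset $W$ of $Z_l$ equals $\mathcal W(Z_l)$ exactly when $\mathcal W(W)=W$ and no other example beats $W$. Given $W$, the second event has probability $(1-u(W))^{l-|W|}$. Summing over index sets gives (4). ∎

### C.4 Proof of Lemma B.1

If $\delta\ge\rho$, take $\mu=\delta\iota_0$. Otherwise, it suffices to achieve $\mu[n,0]\gtrsim\kappa^{-5/2}\rho$.

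For a polynomial $\psi$, let

$$
\mu_\psi=\psi(0)\iota_0+\psi'(u)\,du-\psi(1)\iota_1.
$$

Integration by parts gives $\int f\,d\mu_\psi=-\int f'\psi$. Put $t_j=\int\psi\beta_{j,m}$, with $t_0=t_{m+1}=0$. Then $\mu_\psi[m,j]=t_{j+1}-t_j$, and therefore

$$
\mu_\psi[n,0]=\int\psi\beta_{1,n},\qquad \sum_j(j+1)^2\mu_\psi[m,j]^2\le10\sum_jj^2t_j^2. \tag{15}
$$

**Case 1: $n<64^2\kappa$.** Take $\psi=P_{K+1}$. By (F3), $\|\mu_\psi\|\lesssim n$. By (6) and $\rho_m(K+1)<\delta^2$, we have $\sum_jj^2t_j^2\le n^3\delta^2$. Since $K+1\le m<n$,

$$
\mu_\psi[n,0]=\rho_n(K+1)\ge\rho/(2n).
$$

A small absolute multiple of $n^{-3/2}\mu_\psi$ satisfies the lemma.

**Case 2: $n\ge64^2\kappa$.** Put

$$
d=\lfloor\sqrt{n/\kappa}\rfloor,\qquad V=(1-u)P_d^4,\qquad \psi=V^3P_{K+2+15d}.
$$

Then $\deg V\le5d$. By (F2), $0\le V\le\min\{1-u,\,1/(d^2u)\}$.

Since $1-u=(P_0+P_1)/2$, (F2) also shows that $\psi$ is a convex combination of the $P_k$ with $K+2\le k\le k_1:=K+2+30d$. We have $k_1\le32\sqrt{n\kappa}\le n/2$ and $k_1-K\le32d$. Hence

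$$
\mu_\psi[n,0]\ge\rho_n(k_1)\ge\rho\exp\big(-3k_1(k_1-K)/n\big)\gtrsim\rho.
$$

Next, $k_1\lesssim\kappa d$. Applying (F3) to the factors of $\psi$ gives $\sqrt{u(1-u)}\,|\psi'|\lesssim\kappa dV^2$. It follows that

$$
\|\mu_\psi\|\lesssim1+\kappa d\int\min\{1,1/(d^2u)\}\,u^{-1/2}\,du\lesssim\kappa.
$$

Finally, (8) and integration by parts give $jt_j=\int f\beta_{j,m}$, where $f=(m+1)u\psi-u(1-u)\psi'$. By (F1), $\hat f(k)=0$ for $k\le K$. Moreover,

$$
\|f\|_2^2\lesssim m^2\int u^2V^6+\kappa^2d^2\int uV^4\lesssim\frac{m^2}{d^6}+\frac{\kappa^2}{d^2}\lesssim\frac{\kappa^3}n.
$$

Now (6) gives $\sum_jj^2t_j^2\le m\rho_m(K+1)\|f\|_2^2\lesssim\kappa^3\delta^2$. By (15), a small absolute multiple of $\kappa^{-3/2}\mu_\psi$ satisfies the lemma. ∎

### C.5 Proof of Lemma B.2

Write $u=\sin^2(\theta/2)$, $f(\theta)=\cos^{2N}(\theta/2)$, and $\omega(\theta)=1+\sqrt N|\sin(\theta/2)|$. Below, $C_k$ depends only on $k$. We have

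$$
|f'(\theta)|\le N\sqrt u\,e^{-Nu/2}\le C_k\sqrt N\,\omega(\theta)^{-2k-2}
$$

and $\omega(\theta)\le\omega(\theta')(1+\sqrt N|\theta-\theta'|)$. Therefore

$$
|f(\theta-\tau)-f(\theta)|\le C_k\sqrt N|\tau|\,(1+\sqrt N|\tau|)^{2k+2}\,\omega(\theta)^{-2k-2}. \tag{16}
$$

For an integer $d\ge\sqrt N$, let $\tau$ have density proportional to $(\sin(d\tau/2)/\sin(\tau/2))^{2k+6}$ on $[-\pi,\pi]$. This generalized Jackson kernel has degree at most $(k+3)d$. It satisfies $\mathbb E|\tau|^j\le C_kd^{-j}$ for $0\le j\le2k+4$ (DeVore and Lorentz, 1993, Chapter 7).

The function $\mathbb Ef(\theta-\tau)$ is an even trigonometric polynomial. It is therefore a polynomial $p(u)$ of degree at most $(k+3)d$. Taking expectations in (16) and using $\omega^2\ge1+Nu$ gives

$$
|p(u)-(1-u)^N|\le C_k\frac{\sqrt N}d\,(1+Nu)^{-k-1}.
$$

Take $d=\lceil\max\{1,C_k/\eta\}\sqrt N\rceil$. ∎
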